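# Macroscopic Models as Rigorous Bounds for Noisy Mean-Field Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large populations of biological oscillators are often described by one equation for the collective amplitude $R_1$. It is derived either from the Ott–Antonsen relation $R_m=R_1^m$ or from the relation $R_m=R_1^{m^2}$ observed in circadian data. Neither is exact for coupled oscillators with Gaussian noise. We prove that they are the two sharp edges of an invariant set. In the infinite Kuramoto population with Cauchy frequencies, at every noise strength and every nonnegative coupling, $R_1^{m^2}\le R_m\le R_1^m$ for all time. The initial phases must be independent of the frequencies and drawn from an explicit class of symmetric distributions, which includes the wrapped Gaussian and Cauchy laws. The true amplitude then stays between the solutions of the two macroscopic models. With an adjusted coupling constant and initial value, the $m^2$ model remains an upper bound for arbitrary smooth coupling functions, frequency distributions and initial data. For Gaussian frequencies with noise we prove both inequalities in the stationary states. The lower one can fail for thinner tails.

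---

Circadian clocks and many neural rhythms are generated by thousands of noisy, heterogeneous cells, but experiments usually concern only a collective phase and amplitude. A basic task is therefore to pass from a microscopic description, such as the Kuramoto model [1], to reliable equations for these two variables.

Ott and Antonsen (OA) did this exactly for noiseless oscillators with sinusoidal coupling and Cauchy frequencies [2]. They found an attracting invariant family of phase distributions whose circular moments obey $R_m=R_1^m$. Gaussian noise destroys this family. Hannay, Forger and Booth [3] found that circadian neurons and several biological models instead follow the *$m^2$ ansatz*, $R_m=R_1^{m^2}$. From it they derived a macroscopic model which extends the Gaussian closure of [4]. They also argued from a Taylor expansion that $R_m\ge R_1^{m^2}$, and saw numerically that their model bounds the amplitude from above.

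Later work has produced expansions about the OA family for weak noise [5], numerical comparisons of the closures [6], and exact reductions for Cauchy noise [7]. The non-perturbative bounds of this kind known to us concern stationary states. For identical oscillators the stationary amplitude lies between the two predictions [8, 9], and the stationary distribution is a mixture of wrapped Gaussians [10]. These results use explicit Bessel function formulas, which are unavailable during transients.

In this work we show that the two closures bound the transients as well, with no small parameter. We first rewrite the symmetric dynamics as a Markov chain on the integers and find an invariant set for it. We then deduce bounds for the macroscopic models and extend the upper bound to higher harmonics. Finally, we treat the stationary states of Gaussian populations.

## Results

Consider the continuum limit of oscillators obeying

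$$d\phi=(\omega-h(t)\sin\phi)\,dt+\sqrt{2D}\,dW. \tag{1}$$

The field $h$ is piecewise continuous, and $h=KR_1$ gives the Kuramoto model. Let $\omega$ have a centered Cauchy distribution of half-width $\gamma\ge0$. Let the initial phases be independent of $\omega$ and symmetric about $0$. The phase distribution $f_t$ is then symmetric, and its Daido order parameters $R_m=\int\cos m\phi\,df_t$ satisfy

$$\dot R_m=-(Dm^2+\gamma m)R_m+\frac{m\,h(t)}{2}(R_{m-1}-R_{m+1}),\qquad R_0=1. \tag{2}$$

This is the hierarchy closed in [3]. Its derivation and the uniqueness of its solutions are recalled in Methods. The *wrapped Gaussian* and *wrapped Cauchy* distributions of coherence $r\in[0,1]$ are those with $R_m=r^{m^2}$ and $R_m=r^m$, respectively.

**Theorem 1.** *There is an explicit weakly closed set $\mathcal S$ of symmetric distributions with the following properties. It contains the uniform distribution and all distributions with $R_m=e^{-am^2-bm}$, $a,b\ge0$.*

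*(i) Every member of $\mathcal S$ satisfies*

$$R_n^{\,m^2/n^2}\le R_m\le R_n^{\,m/n}\qquad(1\le n\le m). \tag{3}$$

*In particular, $R_1^{m^2}\le R_m\le R_1^m$.*

*(ii) For all $D,\gamma\ge0$ and $h(t)\ge0$, a solution of (2) which starts in $\mathcal S$ remains in $\mathcal S$.*

*(iii) Let $D>0$ and $h(t)\ge0$. For any symmetric solution with $\mathcal E=\sum_{m\ge1}R_m(0)^2/m<\infty$, there is a solution $\tilde R$ in $\mathcal S$, with the same field, such that*

$$\sum_{m\ge1}\frac{(R_m(t)-\tilde R_m(t))^2}{m}\le\mathcal E\,e^{-2(D+\gamma)t}.$$

The wrapped Gaussian and Cauchy distributions attain the two bounds in (3). For symmetric dynamics, $\mathcal S$ thus takes over the role of the OA family as an attracting invariant set.

### Emergence of the Scaling

The term $-R_{m+1}$ in (2) prevents a direct comparison argument, so we change variables. Put $y=\cos^2(\phi/2)$ and $c_k=4^{-k}\binom{2k}{k}$, and consider mixtures of de la Vallée Poussin kernels [11],

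$$f=\sum_{0\le k\le\infty}p_k\rho_k,\qquad \rho_k(\phi)=\frac{y^k}{2\pi c_k},\qquad \rho_\infty=\delta_0. \tag{4}$$

Here $p$ is a probability distribution on the compact space $\{0,1,\dots,\infty\}$. We write $F_k=p_0+\dots+p_k$.

The map $p\mapsto f$ is weakly continuous. It is injective, because away from $\phi=0$ the density is a power series in $y$. The mixtures therefore form a weakly closed set on which each $F_k$ is continuous.

The $m$th moment of $\rho_k$ is

$$v_m(k)=\prod_{j=1}^m\frac{k+1-j}{k+j},\qquad v_m(\infty)=1.$$

Direct substitution gives

$$\begin{aligned}
k^2\,[v_m(k-1)-v_m(k)]&=-m^2v_m(k),\\
(2k+1)\,[v_m(k+1)-v_m(k)]&=\tfrac m2\,[v_{m-1}(k)-v_{m+1}(k)].
\end{aligned} \tag{5}$$

Equation (2) is the sum of three elementary flows, obtained by setting one of $h,D,\gamma$ to one and the others to zero. We call them *drift*, *diffusion* and *dephasing*. By (5), drift acts on $k$ as a birth process with rate $2k+1$, and diffusion acts as a death process with rate $k^2$. When $p_\infty=0$ we have

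$$\dot F_k=-(2k+1)p_k\quad\text{(drift)},\qquad \dot F_k=(k+1)^2p_{k+1}\quad\text{(diffusion)}. \tag{6}$$

Dual chains of this type are familiar for Wright–Fisher diffusions with selection [12]. Dephasing is diffusion run for a random time, since $e^{-tm}=\mathbb E\,e^{-m^2T_t}$ for the one-sided stable process $T_t$ of index $1/2$.

We next express the two ansätze in these variables.

**The OA ansatz.** With $q=4r/(1+r)^2$, the wrapped Cauchy density is $\sqrt{1-q}/[2\pi(1-qy)]$. Its weights $b_k$ and their partial sums $B_k$ satisfy

$$b_k(q)=\sqrt{1-q}\;c_kq^k,\qquad B_k'(q)=-\frac{(2k+1)\,b_k(q)}{2(1-q)}. \tag{7}$$

The second formula follows by telescoping, using $c_{k+1}/c_k=(2k+1)/(2k+2)$.

**The $m^2$ ansatz.** For $0<r<1$, the Jacobi triple product gives

$$\sum_{m\in\mathbb Z}r^{m^2}e^{im\phi}=C(r)\prod_{j\ge1}(1+\beta_jy),\qquad \beta_j=\frac{4r^{2j-1}}{(1-r^{2j-1})^2},$$

with $C(r)>0$. The wrapped Gaussian therefore has positive weights $a_k(r)=C(r)c_ke_k$, where $e_k$ is the $k$th elementary symmetric function of the $\beta_j$. Let $A_k$ denote their partial sums. Diffusion sends $r$ to $re^{-t}$, so (6) gives

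$$rA_k'(r)=-(k+1)^2a_{k+1}(r). \tag{8}$$

We will use the ratios

$$\lambda_k(r)=\frac{(k+1)^2a_{k+1}}{(2k+1)a_k}=\frac{(k+1)e_{k+1}}{2e_k}. \tag{9}$$

By Newton's inequalities, $\lambda_k(r)$ is *nonincreasing in $k$*. It is also *nondecreasing in $r$*. Indeed, each $\beta_j$ increases with $r$, and

$$\frac{\partial}{\partial\beta_j}\frac{e_{k+1}}{e_k}=\frac{\hat e_k^2-\hat e_{k-1}\hat e_{k+1}}{e_k^2}\ge0,$$

where the hat means that $\beta_j$ is omitted.

**The set $\mathcal S$.** Both $A_k$ and $B_k$ are decreasing homeomorphisms of $[0,1]$. For any mixture (4) we may therefore fit each ansatz separately at every level $k$, defining $x_k$ and $q_k$ by

$$F_k=A_k(x_k)=B_k(q_k).$$

The $m^2$ ansatz says that $x_k$ is constant, and the OA ansatz says that $q_k$ is constant. We relax these conditions to

$$\mathcal A=\{x_0\le x_1\le\cdots\},\qquad \mathcal B=\{q_0\ge q_1\ge\cdots\},\qquad \mathcal S=\mathcal A\cap\mathcal B.$$

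All three sets are weakly closed.

*Proof of Theorem 1(i).* We use a classical single-crossing argument [13]. Summation by parts and (5) give

$$R_m=1-m^2\sum_{k\ge0}F_k\,\frac{v_m(k+1)}{(k+1)^2}. \tag{10}$$

Let $f\in\mathcal A$, choose $r$ with $r^{n^2}=R_n$, and put $\Delta_k=F_k-A_k(r)$. Since $x_k$ is nondecreasing, there is $k_0\le\infty$ with $\Delta_k\ge0$ for $k<k_0$ and $\Delta_k\le0$ for $k\ge k_0$. By (10) and the choice of $r$,

$$\sum_k\Delta_k\frac{v_n(k+1)}{(k+1)^2}=0.$$

Now $v_m=u\,v_n$, where $u(k)=\prod_{j=n+1}^m(k+1-j)_+/(k+j)$ is nondecreasing and $u(\infty)=1$. Hence

$$r^{m^2}-R_m=m^2\sum_k\Delta_k\,[u(k+1)-u(k_0+1)]\,\frac{v_n(k+1)}{(k+1)^2}\le0.$$

This is the lower bound in (3). For $f\in\mathcal B$, compare with the wrapped Cauchy distribution having the same $R_n$. The signs of $\Delta_k$ are reversed, which gives the upper bound. ∎

### Coupling and Noise

We now show that the elementary flows preserve these orderings. One case follows from convexity.

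**Lemma 1.** *The set $\mathcal A$ is closed under arbitrary mixtures.*

*Proof.* The condition $x_k\le x_{k+1}$ reads $F_{k+1}\le\Psi_k(F_k)$, where $\Psi_k=A_{k+1}\circ A_k^{-1}$. By (8) and (9),

$$\Psi_k'(A_k(r))=\frac{2k+3}{(k+1)^2}\,\lambda_{k+1}(r).$$

The right side is nondecreasing in $r$, while $A_k$ is decreasing. So $\Psi_k$ is concave, and Jensen's inequality applies. ∎

**Lemma 2.** *Drift, diffusion and dephasing each preserve $\mathcal A$ and each preserve $\mathcal B$.*

*Proof.* A reduction to finitely many variables, given in Methods, shows that it suffices to examine ties at interior parameter values, with $p_\infty=0$. We must check that

- in $\mathcal A$, $x_k=x_{k+1}$ implies $\dot x_k\le\dot x_{k+1}$;
- in $\mathcal B$, $q_k=q_{k+1}$ implies $\dot q_k\ge\dot q_{k+1}$.

*The set $\mathcal A$.* Suppose $x_k=x_{k+1}=r$. The ordering gives $F_{k-1}\ge A_{k-1}(r)$ (both vanish if $k=0$) and $F_{k+2}\le A_{k+2}(r)$. Therefore

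$$p_k\le a_k(r),\qquad p_{k+1}=a_{k+1}(r),\qquad p_{k+2}\le a_{k+2}(r).$$

Under drift, (6), (8) and (9) give

$$\dot x_k=\frac{r}{\lambda_k}\frac{p_k}{a_k}\le\frac r{\lambda_k}\le\frac r{\lambda_{k+1}}=\dot x_{k+1}.$$

Under diffusion,

$$\dot x_k=-r\frac{p_{k+1}}{a_{k+1}}=-r\le-r\frac{p_{k+2}}{a_{k+2}}=\dot x_{k+1}.$$

Dephasing is a mixture of diffusions, so it preserves $\mathcal A$ by Lemma 1.

*The set $\mathcal B$.* Suppose $q_k=q_{k+1}=q$. This time

$$p_k\ge b_k(q),\qquad p_{k+1}=b_{k+1}(q),\qquad p_{k+2}\ge b_{k+2}(q).$$

Under drift, (6) and (7) give

$$\dot q_k=2(1-q)\frac{p_k}{b_k}\ge2(1-q)=\dot q_{k+1}.$$

Under diffusion,

$$\dot q_k=-(k+1)q(1-q)\ge-(k+2)q(1-q)\frac{p_{k+2}}{b_{k+2}}=\dot q_{k+1}.$$

Dephasing is a Markov chain which only jumps downward. Let $\Pi_{jk}$ be its rate of jumping from $j>k$ into $\{0,\dots,k\}$, so that $\dot F_k=\sum_{j>k}p_j\Pi_{jk}$. The underlying death process must pass through $k+1$, so $\Pi_{jk}\le\Pi_{k+1,k}=k+1$.

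We find the rates by applying the flow to a wrapped Cauchy distribution. There $\dot r=-r$, which means $\dot q=-q\sqrt{1-q}$. By (7),

$$(k+\tfrac12)\,c_kq^{k+1}=\sqrt{1-q}\,\sum_{j>k}c_jq^j\,\Pi_{jk}\qquad(0<q<1).$$

Since $(1-q)^{-1/2}=\sum_ic_iq^i$, comparing coefficients yields

$$\Pi_{jk}=(k+\tfrac12)\,\frac{c_k\,c_{j-k-1}}{c_j}.$$

Return to the tie and put $\Delta_j=F_j-B_j(q)$. Then $\Delta_k=\Delta_{k+1}=0$, $\Delta_j\ge0$ for $j\ge k+2$, and $\Delta_j\to0$. For $i=k$ and $i=k+1$, summation by parts gives

$$\dot q_i=-\sqrt{1-q}\,\Big[q+q^{-i}\sum_{j\ge k+2}w_{ji}\,\Delta_j\Big],$$

where

$$w_{ji}=\frac{c_{j-i-1}}{c_j}-\frac{c_{j-i}}{c_{j+1}}=\frac{c_{j-i-1}}{2c_{j+1}}\Big(\frac1{j-i}-\frac1{j+1}\Big).$$

The sequence $c_j$ is decreasing, so $w_{j,k+1}\ge w_{jk}\ge0$. Also $q^{-k-1}\ge q^{-k}$. Hence $\dot q_k\ge\dot q_{k+1}$. ∎

*Proof of Theorem 1(ii) and (iii).* For $h\ge0$, a solution of (2) is a weak limit of compositions of the elementary flows (see Methods). Since $\mathcal S$ is closed, Lemma 2 proves (ii).

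The uniform distribution has $x_k=q_k=0$, and $\delta_0$ has $x_k=q_k=1$, so both lie in $\mathcal S$. Diffusion and dephasing applied to $\delta_0$ produce all distributions with $R_m=e^{-am^2-bm}$.

For (iii), start $\tilde R$ from the uniform distribution and put $d_m=R_m-\tilde R_m$. As in the energy method of [14], the field terms telescope:

$$\frac d{dt}\sum_{m=1}^M\frac{d_m^2}m=-2\sum_{m=1}^M(Dm+\gamma)d_m^2-h\,d_Md_{M+1}.$$

By (16) below, $\sum_md_m^2$ is integrable on bounded time intervals. The last term therefore tends to zero in $L^1$ on such intervals. Since $Dm+\gamma\ge(D+\gamma)/m$, integrating and letting $M\to\infty$ proves (iii). ∎

Take $\gamma=0$ and constant $h$ in (iii). It follows that every von Mises density, proportional to $e^{s\cos\phi}$ with $s\ge0$, also lies in $\mathcal S$.

The sign condition on $h$ cannot be removed. At a wrapped Gaussian with $0<r<1$ and $\gamma=0$, equation (2) gives

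$$\frac d{dt}\log\frac{R_2}{R_1^4}=h\,\frac{(1-r^4)(1-r^2)^2}{r^3}.$$

A field opposing the mean phase thus breaks the lower bound at once.

### Macroscopic Model

Because the field in Theorem 1 is any nonnegative function of time, the theorem applies to networks of populations. Consider finitely many populations with a common central frequency. Population $i$ obeys (2) with parameters $D_i,\gamma_i$ and field

$$h_i=\sum_jK_{ij}(t)R_1^{(j)}+E_i(t).$$

The couplings $K_{ij}$ and resonant drives $E_i$ are nonnegative and piecewise continuous. The matrix $K_{ij}$ need not be symmetric. The closure $R_2=R_1^{\alpha}$ leads to the macroscopic model

$$\dot r_i=-(D_i+\gamma_i)r_i+\frac12\Big(\sum_jK_{ij}r_j+E_i\Big)(1-r_i^{\alpha}),\qquad r_i(0)=R_1^{(i)}(0). \tag{11}$$

The OA model is $\alpha=2$, and the $m^2$ model is $\alpha=4$.

**Theorem 2.** *If every population starts in $\mathcal S$, then for all $i$ and all $t\ge0$,*

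$$r_i(t)\big|_{\alpha=2}\;\le\;R_1^{(i)}(t)\;\le\;r_i(t)\big|_{\alpha=4}.$$

*Proof.* The exact amplitude equation is

$$\dot R_1^{(i)}=-(D_i+\gamma_i)R_1^{(i)}+\tfrac12h_i\,(1-R_2^{(i)}).$$

Viewed as a linear system for the amplitudes, it has nonnegative off-diagonal coefficients and sources. So the amplitudes and the fields stay nonnegative. Theorem 1 then gives $R_1^4\le R_2\le R_1^2$ in each population.

The true amplitudes are therefore a supersolution of (11) for $\alpha=2$ and a subsolution for $\alpha=4$. System (11) preserves the unit cube, and there $\dot r_i$ is nondecreasing in $r_j$ for $j\ne i$. Kamke's comparison theorem [15] completes the proof. ∎

Neither exponent can be improved. For wrapped Cauchy or Gaussian initial data, the true initial slope equals that of (11) with $\alpha=2$ or $\alpha=4$, respectively.

For one undriven population with $R_1(0)>0$ and constant $K\ne K_c=2(D+\gamma)$, the bounds are explicit:

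$$r(t)^{-\alpha}=\frac K{K-K_c}+\Big(R_1(0)^{-\alpha}-\frac K{K-K_c}\Big)e^{-\alpha(K-K_c)t/2},\qquad\alpha=2,4.$$

Biological coupling functions and phase response curves contain higher harmonics, a case left open in [3]. The upper bound survives in this setting, and it needs no symmetry.

For a function $H(\phi)=H_0+\sum_{n\ge1}H_n\sin(n\phi+\vartheta_n)$, write $\|H\|=\sum_nn|H_n|$. Consider

$$d\phi=\Big[\omega+K\!\int\! H(\phi'-\phi)\,df_t(\phi')+E(t)Q(\phi)\Big]dt+\sqrt{2D}\,dW+\gamma\,dC. \tag{12}$$

Here $f_t$ is the law of $\phi(t)$, $K\ge0$, and $\|H\|,\|Q\|<\infty$. The stimulus $E$ is piecewise continuous and may change sign. The process $C$ is an independent standard Cauchy process, and $\gamma=0$ is allowed. The pair $(\omega,\phi(0))$ is independent of the noises and otherwise arbitrary. Put $Z_m=\int e^{im\phi}df_t$.

Write $\mu\prec\nu$ if $\mu(U)\le\nu([-a,a])$ for every $a\in[0,\pi]$ and every Borel set $U$ of length $|U|\le2a$.

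**Theorem 3.** *Let $\nu_0$ be the wrapped Gaussian of coherence $r_0$. Suppose that the conditional law of $\phi(0)$ given $\omega$ is almost surely $\prec\nu_0$, which always holds for $r_0=1$. Then solutions of (12) satisfy $|Z_m(t)|\le r(t)$ for all $m\ge1$ and $t\ge0$, where*

$$\dot r=-(D+\gamma)r+\tfrac12\big(K\|H\|\,r+|E(t)|\,\|Q\|\big)(1-r^4),\qquad r(0)=r_0. \tag{13}$$

*Proof.* We combine Theorem 1 with symmetrization through splitting, in the spirit of [16]. Let $\nu_t$ solve (2) from $\nu_0$ with the field

$$h(t)=K\sum_nn|H_n|\,|Z_n(t)|+|E(t)|\,\|Q\|.$$

Fix $\omega$ and let $\mu_t$ be the conditional law of $\phi(t)$. We claim that $\mu_t\prec\nu_t$. The relation $\prec$ is preserved by the noise steps and by weak limits (see Methods), so only the transport steps need checking.

Let $V$ be the bracket in (12). The integral of $\cos(n\phi+\vartheta)$ over $U$ is at most $2\sin(|U|/2)$ in absolute value. A set $U_t$ carried by $V$ therefore satisfies

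$$\frac d{dt}|U_t|=\int_{U_t}\partial_\phi V\,d\phi\ge-2h(t)\sin\frac{|U_t|}2.$$

Equality holds for a centered arc carried by $-h\sin\phi$. Comparing backward in time, the preimage of $U$ under the first flow is no longer than the preimage of $[-a,a]$ under the second, whenever $|U|\le2a$. This proves the claim.

Let $\bar R_m$ be the moments of $\nu_t$. The symmetric decreasing rearrangement of $\cos(m\phi+\vartheta)$ is $\cos\phi$. Applying (17) below and averaging over $\omega$ gives $|Z_m|\le\bar R_1$ for every $m\ge1$. Consequently

$$h\le K\|H\|\bar R_1+|E|\,\|Q\|.$$

Theorem 1 gives $\bar R_2\ge\bar R_1^4$. Hence $\bar R_1$ is a subsolution of (13), and $\bar R_1\le r$. ∎

For $H=\sum_nH_n\sin n\phi$ with $H_n\ge0$, we have $\|H\|=H'(0)$. With $E=\gamma=0$ and large $K$, the positive equilibrium of (13) is then $1-D/[2KH'(0)]+O(K^{-2})$. This matches the linearized prediction of [3] for identical oscillators.

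### Oscillator Heterogeneity

Gaussian frequencies are more realistic than Cauchy frequencies, but they give no closed hierarchy like (2). Their stationary states nevertheless lie in the same set $\mathcal S$.

Fix $D>0$ and a constant field $h>0$. Let $f_\omega$ be the stationary density of (1), and let $f=\int f_\omega\,g(\omega)\,d\omega$. Up to rotation, every stationary state of the noisy Kuramoto model with $KR_1>0$ has this form, with $h=KR_1$.

**Theorem 4.** *If $g$ is a centered Gaussian, then $f$ is a positive mixture of centered von Mises densities and belongs to $\mathcal S$. In particular, it satisfies (3). If $g$ is a scale mixture of centered Gaussians, then $f$ satisfies the lower bound in (3).*

*Proof.* Let $g$ have variance $\sigma^2$. Put $\kappa=h/D$, $w=\omega/D$ and $\tau=D^2/(2\sigma^2)$, so that $g\propto e^{-\tau w^2}$.

*Step 1: Fourier coefficients.* The stationary equation is $f_\omega'=(w-\kappa\sin\phi)f_\omega-J(w)$. Stratonovich's formula [17] gives the flux in terms of a modified Bessel function,

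$$J(w)=\frac{\sinh\pi w}{2\pi^2|I_{iw}(\kappa)|^2}.$$

The function $P_\omega=e^{-\kappa\cos\phi}f_\omega$ solves $P_\omega'=wP_\omega-Je^{-\kappa\cos\phi}$. Its $n$th Fourier coefficient is therefore $(-1)^nI_n(\kappa)J/(w-in)$. Since $J$ is odd, the coefficients of $e^{-\kappa\cos\phi}f$ are a fixed positive multiple of

$$(-1)^nI_n(\kappa)\int_0^\infty\frac{e^{-\tau w^2}}{w^2+n^2}\,4wJ(w)\,dw. \tag{14}$$

*Step 2: the flux is a spectral density.* Consider the positive operator

$$\mathcal H=-\partial_\xi^2+\kappa^2e^{-2\xi}$$

on $\xi>0$, with a Dirichlet condition at $0$. For $\operatorname{Re}n>0$, the square-integrable solution of $-\psi''+\kappa^2e^{-2\xi}\psi=-n^2\psi$ is $\psi_n(\xi)=I_n(\kappa e^{-\xi})$. The Weyl function is thus $-\kappa I_n'(\kappa)/I_n(\kappa)$.

The Wronskian of $I_n$ and $I_{-n}$ at $\kappa$ is $-2\sin(\pi n)/(\pi\kappa)$. So at $n=-iw$ the Weyl function has imaginary part $2\pi J(w)$. By the Weyl–Titchmarsh formula [18], the spectral measure is $4wJ(w)\,dw$ on $w>0$. The corresponding generalized eigenfunctions $\varphi_w$ have eigenvalue $w^2$ and are normalized by $\varphi_w(0)=0$, $\varphi_w'(0)=1$.

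Let $G$ be the boundary derivative of the heat kernel,

$$G(\xi)=\lim_{\xi'\downarrow0}\frac{e^{-\tau\mathcal H}(\xi,\xi')}{\xi'}=\int_0^\infty e^{-\tau w^2}\varphi_w(\xi)\,4wJ(w)\,dw.$$

Comparison with the zero potential gives $0\le G(\xi)\le\mathrm{const}\cdot\xi e^{-\xi^2/4\tau}$. A Dirichlet heat kernel with a convex potential on a convex domain is log-concave [19]. Hence $G$ is log-concave.

*Step 3: the mixture.* For real $n>0$, Green's identity gives

$$\int_0^\infty\psi_n\varphi_w\,d\xi=\frac{I_n(\kappa)}{w^2+n^2}.$$

By Parseval's identity,

$$\int_0^\infty G(\xi)I_n(\kappa e^{-\xi})\,d\xi=I_n(\kappa)\int_0^\infty\frac{e^{-\tau w^2}}{w^2+n^2}\,4wJ(w)\,dw.$$

Dominated convergence extends this to $n=0$. The Fourier coefficients of $e^{-s\cos\phi}$ are $(-1)^nI_n(s)$, so comparison with (14) yields

$$f(\phi)\propto\int_0^\infty G(\xi)\exp\big[\kappa(1-e^{-\xi})\cos\phi\big]\,d\xi. \tag{15}$$

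This is a positive mixture of von Mises densities. Lemma 1 gives $f\in\mathcal A$, and the same follows for scale mixtures of Gaussians. The lower bound in (3) used only membership of $\mathcal A$.

*Step 4: membership of $\mathcal B$.* Put $s=\kappa(1-e^{-\xi})$. Then $f=\int_0^\infty\mu(s)e^{s\cos\phi}ds$, where $\mu(s)\propto G(\xi)e^\xi$ for $s<\kappa$ and $\mu=0$ otherwise. A wrapped Cauchy density with $0<q<1$ has the same form with weight $ce^{-\beta s}$, where $c>0$ and $\beta=2/q-1$.

Since $s$ is concave in $\xi$, the function $\mu(s)e^{\beta s}$ is log-concave in $\xi$. It vanishes at $s=0$, and the two densities have equal mass. The difference $\delta(s)=\mu(s)-ce^{-\beta s}$ is therefore nonnegative on some interval $[s_1,s_2]$ with $0<s_1<s_2$, and nonpositive outside it.

Expanding $e^{s\cos\phi}=e^{-s}e^{2sy}$ shows that $p_k-b_k(q)$ has the sign of $\int s^ke^{-s}\delta(s)\,ds$. These numbers cannot have the strict signs $+,-,+$ at indices $i<j<l$. To see this, choose $\eta,\zeta>0$ so that $\eta s^i-s^j+\zeta s^l$ vanishes at $s_1$ and $s_2$. Its product with $\delta$ is nonpositive, whereas those signs would make the integral of this product against $e^{-s}$ positive.

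Suppose now that $q_k<q_{k+1}$ for some $k$, and take $q$ strictly between them. Then $F_k>B_k(q)$ and $F_{k+1}<B_{k+1}(q)$. Both $p$ and $b(q)$ have total mass one on the finite integers, so the excluded sign pattern occurs with $j=k+1$. Hence $f\in\mathcal B$. ∎

Some condition on $g$ is necessary, contrary to what the Taylor argument in [3] suggests. Let $g$ be even with finite sixth moment. As $D\to0$, an oscillator with $|\omega|\le h/2$ concentrates at $\arcsin(\omega/h)$. The remaining oscillators have mass $O(h^{-6})$. For large $h$, and $D$ small enough depending on $h$, we obtain

$$R_1=1-\frac{\langle\omega^2\rangle}{2h^2}-\frac{\langle\omega^4\rangle}{8h^4}+O(h^{-6}),\qquad R_2=1-\frac{2\langle\omega^2\rangle}{h^2}+O(h^{-6}).$$

It follows that

$$R_2-R_1^4=\frac{\langle\omega^4\rangle-3\langle\omega^2\rangle^2}{2h^4}+O(h^{-6}).$$

This state is self-consistent for $K=h/R_1$. The distribution $g\propto e^{-\omega^4/a}$ considered in [3] has $\langle\omega^4\rangle/\langle\omega^2\rangle^2\approx2.19$. It therefore has stationary states with $R_2<R_1^4$.

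## Discussion

The OA and $m^2$ relations have been treated as competing approximations. For symmetric Cauchy populations started in $\mathcal S$ and driven by a nonnegative field, they are the extreme cases of one exact inequality. Solving both macroscopic models gives a guaranteed interval for the true amplitude. This remains so when the coupling is blocked and later restored, as in the circadian experiments analyzed in [3].

The result also limits how steep the amplitude saturation can be. For one undriven population in $\mathcal S$ with $0<R_1<1$,

$$\dot R_1=\Big(\frac K2-D-\gamma\Big)R_1-\frac K2R_1^{\,1+\alpha(t)},\qquad2\le\alpha(t)\le4.$$

The quintic term proposed in [3] is thus the highest power such a population can produce.

The inequalities (3) offer a test against data that requires no fitted parameters. They say that $-\log R_m/m$ is nondecreasing in $m$ and that $-\log R_m/m^2$ is nonincreasing. A violation beyond sampling error rules out the hypotheses of Theorem 1(ii) for every value of the coupling, noise and heterogeneity.

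All of our results concern infinite populations, and we make no claim about finite or sparse networks. With higher harmonics or arbitrary stimuli we prove only an upper bound. For Gaussian frequencies we prove (3) only in stationary states, and we do not know whether it holds during transients.

## Methods

**The hierarchy.** Fix $\phi(0)$ and the Brownian path in (1). Then $z=e^{i\phi}$ solves

$$dz=\big[i\omega z+\tfrac h2(1-z^2)\big]dt+i\sqrt{2D}\,z\circ dW.$$

For $\operatorname{Im}\omega\ge0$ the solution stays in the closed unit disc and depends holomorphically on $\omega$. By Poisson's formula, the Cauchy average of $z^m$ is its value at $\omega=i\gamma$. Itô's formula now gives (2).

If $d_m$ is the difference of two solutions of (2) bounded by one, then

$$\frac d{dt}\sum_{m=1}^M\frac{d_m^2}{m^2}+2D\sum_{m=1}^Md_m^2\le|h|\sum_{m=1}^M\frac{d_m^2}{m^2}+\frac{4|h|}M. \tag{16}$$

Gronwall's inequality and the limit $M\to\infty$ give uniqueness. For $D>0$ they also give the integrability used in Theorem 1(iii).

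By uniqueness, $f_t$ is also the law of the solution of $d\phi=-h\sin\phi\,dt+dX$, where $X=\sqrt{2D}\,W+\gamma C$. This equivalence of Cauchy frequencies and Cauchy noise is well known [7].

**Splitting.** Consider $d\phi=V(t,\phi)\,dt+dX$, with $V$ bounded and Lipschitz in $\phi$ on bounded time intervals. Divide $[0,t]$ into steps of length $\epsilon$, and let $X^\epsilon_s$ be the value of $X$ at the last grid point not after $s$. The solution $\phi^\epsilon$ driven by $X^\epsilon$ alternates transport with the addition of independent Gaussian and Cauchy increments. Gronwall's inequality gives

$$|\phi(t)-\phi^\epsilon(t)|\le\mathrm{const}\int_0^t|X_s-X^\epsilon_s|\,ds,$$

which tends to zero almost surely. For $V=-h\sin\phi$ with $h\ge0$, each transport step is the drift flow run for the nonnegative time $\int h\,ds$.

**The reduction in Lemma 2.** The elementary flows are weakly continuous in the initial distribution, and each ordering constraint is closed. It is therefore enough to preserve the constraints among the levels $0,\dots,M$ for the following approximations, and then to let $M\to\infty$ and $\epsilon\to0$.

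First clip the parameters ($x_k$ for $\mathcal A$, or $q_k$ for $\mathcal B$) to $[\epsilon,1-\epsilon]$. This preserves their ordering. It replaces $F$ by the median of three distribution functions, which is again a distribution function. Then, for $j>M$, set $F_j=A_j(x_M)$ in the case of $\mathcal A$, and $F_j=1$ in the case of $\mathcal B$. The result has no mass at infinity.

In each case computed in Lemma 2, the levels $0,\dots,M$ now form a closed system:

- Under drift, $\dot F_k$ involves no higher level.
- In $\mathcal A$ under diffusion, the tail remains Gaussian, so $x_{M+1}(t)=x_M(t)$.
- In $\mathcal B$ under diffusion or dephasing, $F_j=1$ persists for $j>M$.

The parameters stay in the open unit cube. Indeed, drift satisfies $-(2k+1)F_k\le\dot F_k\le0$, and the other two flows satisfy $0\le\dot F_k\le(k+1)^2(1-F_k)$. The vector field is smooth there by (7) and (8).

Nagumo's theorem [20] states that a relatively closed convex set is forward invariant under a locally Lipschitz field that lies in its tangent cone at every point. For the set of ordered vectors, this is exactly the condition at ties checked in Lemma 2.

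**Rearrangement.** For continuous $u$, let $u^*$ be its symmetric decreasing rearrangement, which is also continuous. The relation $\mu\prec\nu$ is equivalent to

$$\int u\,d\mu\le\int u^*\,d\nu\qquad\text{for all continuous }u. \tag{17}$$

One direction follows by integrating over level sets. The other follows by approximating indicators of compact sets from above. In particular, $\prec$ passes to weak limits.

Let $\chi$ be a wrapped Gaussian or Cauchy kernel, so that $\chi=\chi^*$. The Riesz inequality on the circle [21] states that $\int u_1\,(\chi*u_2)\le\int u_1^*\,(\chi*u_2^*)$ for bounded $u_1,u_2$. Taking $u_1$ to be an indicator gives

$$\int_{-a}^a(\chi*u)^*\,d\phi\le\int_{-a}^a\chi*u^*\,d\phi.$$

Every comparison measure $\nu$ in the splitting for Theorem 3 has the form (4). It is therefore a mixture of uniform laws on arcs $[-a,a]$ with $a\ge0$. If $\mu\prec\nu$, then

$$\int\chi*u\,d\mu\le\int(\chi*u)^*\,d\nu\le\int\chi*u^*\,d\nu.$$

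Thus $\chi*\mu\prec\chi*\nu$, as required for the noise steps.
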